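# On the share of the integrality gap closed by corner polyhedra and lift-and-project cuts in random 0-1 programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Balas and Kis showed that lift-and-project (L&P) cuts from multi-term disjunctions need not be intersection cuts, and may cut into corner polyhedra. We measure this effect on random 0-1 programs with $n\to\infty$ variables and a fixed number of binding rows. The columns are drawn independently from a bounded, compactly supported density satisfying a mild regularity condition.

For one round of cuts on the given formulation, the share of the integrality gap closed converges in probability to a constant that depends neither on the density nor on the number of rows. The corner relaxation of the optimal basis closes $1/2$. Its cuts, added to the linear program, close $\pi^2/(\pi^2+12\ln^22)\approx0.6312$. The corner polyhedra of all bases, feasible or not, together close an explicit share $\kappa\approx0.7387$. L&P cuts from a multiple split on $n^\alpha$ suitably chosen variables, $0<\alpha\le1$, close $\alpha^2$, whereas all regular cuts from multiple splits on variables close a vanishing share. The share of the split closure also vanishes.

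**Keywords:** integer programming, corner polyhedra, intersection cuts, lift-and-project cuts, probabilistic analysis

## 1 Introduction

Consider the 0-1 program
$$\max\{cx:x\in P_I\},\tag{IP}$$
where
$$P:=\{x\in[0,1]^n:Ax\le b\},\qquad P_I:=P\cap\mathbb Z^n,$$
and $A$ is $m\times n$. A *cobasis* $J$ is a set of $n$ linearly independent inequalities among the $m+2n$ that define $P$. Its basic solution may be infeasible. These inequalities define the LP cone $C(J)$. The closed convex hull of $C(J)\cap\mathbb Z^n$ is Gomory's *corner polyhedron* $\operatorname{corner}(J)$ [19]; we keep the name although our data will be real numbers. Let $\bar J$ be a primal and dual feasible cobasis, with solution $\bar x$.

An *intersection cut* [2] passes through the points where the rays of $C(J)$ leave a convex set whose interior contains the apex. In this paper that set is always lattice-free, so these are the restricted intersection cuts of [4]. They are valid for $\operatorname{corner}(J)$, and for rational data they supply all its nontrivial facets [11]. Their reach is therefore marked by the three relaxations
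$$X_\infty:=\operatorname{corner}(\bar J),\qquad X_1:=P\cap\operatorname{corner}(\bar J),\qquad X_{1/2}:=\bigcap_J\operatorname{corner}(J).$$
The subscripts refer to a parameter introduced in Section 3. We have $X_\infty\supseteq X_1\supseteq X_{1/2}\supseteq\operatorname{conv}P_I$.

For a set $Q$ of variables, the *multiple split* on $Q$ is the disjunction with $2^{|Q|}$ terms expressing
$$x_j\le0\ \text{ or }\ x_j\ge1\qquad\text{for every }j\in Q.\tag{1}$$
A *lift-and-project* (L&P) cut from (1) is an inequality that follows, for each term, from a nonnegative combination of the inequalities of $P$ and of that term. These cuts describe the disjunctive hull [3]
$$P_D(Q):=\operatorname{conv}\{x\in P:x_j\in\{0,1\},\ j\in Q\}.$$
Following [4, 6], we call such a cut *regular* if the inequalities of $P$ used in all these combinations can be taken from a single cobasis.

For a single split, regular cuts suffice [1, 5]. Balas and Kis [4] showed that this fails for general disjunctions, and argued that irregular cuts are common. They also gave a criterion for $X_{1/2}=\operatorname{conv}P_I$, and an example of a cut that is valid for no corner polyhedron. Related examples appear in [13], and Balas and Serra [6] counted irregular cuts on benchmark instances. These results leave open how much of the bound is typically lost by working with one basis at a time.

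The strength of the corner relaxation has been studied computationally by Fischetti and Monaci [17], and for stable sets in [12]. The probabilistic studies [7, 15] compare families of cuts within a continuous two-row relaxation of one corner. Here we compare with the integer optimum itself. For a set $X\subseteq\mathbb R^n$ put
$$\Delta(X):=c\bar x-\sup\{cx:x\in X\}.$$
The *share of the gap closed* by $X$ is $\Delta(X)/\Delta(P_I)$.

We fix $m\ge1$, put $b=n\beta$ with $\beta\ge0$ fixed, and draw the columns $(a_j,c_j)$ independently from a density $f$ on $\mathbb R^{m+1}$. The following assumptions are in force throughout.

- **(A1)** $f$ is bounded and vanishes outside $[-1,1]^{m+1}$.
- **(A2)** There is $y^*\in\mathbb R^m$ with positive entries such that $\mathbb E[a_j\mathbf 1\{c_j>y^*a_j\}]=\beta$.
- **(A3)** For almost every $a$, $f$ is continuous at $(a,y^*a)$. Moreover, $\rho:=2\int f(a,y^*a)\,da>0$.

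Assumption (A2) says that all rows are binding. The assumptions hold, for instance, in the classical model with independent entries uniform on $[0,1]$ and $\beta_1=\dots=\beta_m\in(0,1/2)$. That the gap lives on the scale $\ln^2n/n$ goes back to [21, 18, 16], and upper bounds for further distributions are proved in [9, 10]. We need the leading constant of $\Delta(P_I)$ as a denominator and derive it along the way. Our subject is the numerators.

For $0<\alpha\le1$, let $Q_\alpha$ consist of the $\lfloor n^\alpha\rfloor$ variables with the smallest absolute reduced costs. We prove the following limits in probability as $n\to\infty$.

| Relaxation | Share of the gap closed |
|---|---|
| $P$ with all regular L&P cuts from all disjunctions (1) | $0$ |
| split closure, or $r$-branch split closure with $r$ fixed | $0$ |
| $\operatorname{corner}(\bar J)$ | $1/2$ |
| $P\cap\operatorname{corner}(\bar J)$ | $\pi^2/(\pi^2+12\ln^22)\approx0.6312$ |
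| $\bigcap_J\operatorname{corner}(J)$ | $\kappa\approx0.7387$ |
| $P_D(Q_\alpha)$ | $\alpha^2$ |

Here, with $\operatorname{Li}_2(x)=\sum_{k\ge1}x^k/k^2$,
$$\kappa:=\frac{\pi^2/12}{\operatorname{Li}_2(\frac13)+\ln3\,\ln\frac32+\frac14\ln^23}.$$

The constants come from entropy. To fill $m$ rows to within $1/n$, one needs about $n^m$ candidate integer points. A corner keeps at most one bound on each variable, so it offers this many candidates at a smaller loss in the objective. The main difficulty is to produce one point that lies in all the exponentially many corner polyhedra.

$$*$$

Section 2 describes the optimal basis of a random program. Section 3 constructs cuts that attain the positive shares in the table. Section 4 shows that these shares cannot be exceeded: Theorem 7 supplies the common point, and Theorem 8 is the main result. Section 5 proves the two zero entries. Section 6 gives an example and shows that the limit $\kappa$ depends on keeping the given formulation.

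## 2 The optimal basis of a random program

We write $L:=\ln n$, $\|\cdot\|$ for the maximum norm, and $\mathbf e$ for the all-ones vector. The abbreviation *whp* means with probability tending to 1. Implied constants may depend on any fixed parameter. By (A1), (A3) and dominated convergence,
$$\int|f(a,ya+r)-f(a,y^*a)|\,da\to0\qquad\text{as }(y,r)\to(y^*,0).\tag{2}$$

Let $I$ index $m$ columns of $A$. Put $y:=c_IA_I^{-1}$, $r_j:=c_j-ya_j$ and $d_j:=|r_j|$. Almost surely $r_j\ne0$ for $j\notin I$. For these $j$ define
$$(z_j,v_j):=\begin{cases}(x_j,\ a_j)&\text{if }r_j<0,\\(1-x_j,\ -a_j)&\text{if }r_j>0,\end{cases}\qquad\text{and put}\quad u:=b-\sum_{j:r_j>0}a_j.$$
The slack vector $s=b-Ax$ is then
$$s=u-A_Ix_I-\sum_{j\notin I}v_jz_j.\tag{3}$$
If $I$ is the optimal basis, then $u=A_I\bar x_I\in[-m,m]^m$, and
$$c\bar x-cx=ys+\sum_{j\notin I}d_jz_j.\tag{4}$$
As in [21, 16], we work with the columns for which $d_j$ is small. Call $j\notin I$ *cheap* if $d_j\le1/L$. The *record* of $I$ consists of the basic columns, the cheap columns and $u$.

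The optimality of $I$ makes these objects dependent. To remove the dependence we use a *reference model*, defined as follows. The basic columns are fixed for each $n$, with $\|y-y^*\|\le1/L$ and $|\det A_I|\ge1/L$. The other columns are drawn independently from $f$. The vector $u$ is replaced by an independent uniform point of $[-m,m]^m$.

**Proposition 1.** *Suppose a property of records holds whp in the reference model, however the basic columns are fixed. Then whp the optimal basis consists of $m$ columns of $A$, satisfies $\|y-y^*\|\le1/L$, and has a record with this property.*

*Proof.* We first locate the optimal dual vector $y$. The convex function $D(y):=y\beta+\mathbb E(c_j-ya_j)_+$ has gradient $D'(y)=\beta-\mathbb E[a_j\mathbf 1\{c_j>ya_j\}]$, which vanishes at $y^*$. With $\lambda=y-y^*$,
$$\lambda D'(y)=\int(\lambda a)^2\int_0^1f(a,y^*a+t\lambda a)\,dt\,da.$$
By (2) and (A3), this is $\Omega(\|\lambda\|^2)$ for small $\lambda$. By convexity, it is $\Omega(\min\{\|\lambda\|^2,\|\lambda\|\})$ for all $\lambda$.

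The optimal slack $\bar s$ satisfies $\lambda\bar s\le0$ by complementary slackness. Also, $\bar x_j=\mathbf 1\{c_j>ya_j\}$ for all but at most $m$ indices. Over a bounded VC class of functions, the expected largest deviation of empirical means from expectations is $O(n^{-1/2})$ [22, Sections 2.6 and 2.14]. Hence $\mathbb E\|\bar s/n-D'(y)\|=O(n^{-1/2})$. It follows that
$$\|y-y^*\|\le T/\sqrt n\tag{5}$$
with probability arbitrarily close to 1, if the constant $T$ and then $n$ are large. In that case $y>0$, so no slack is basic.

Now fix $I$. The joint density of $(A_I,y)$ is $|\det A_I|\prod_{i\in I}f(a_i,ya_i)$. So (5) has probability $O(n^{-m/2})$, and (5) together with $|\det A_I|<1/L$ has probability $O(n^{-m/2}/L)$.

Condition on basic columns satisfying (5). By (A3), $\Pr(c_j>y^*a_j)>0$. Hence the set $\{j:r_j>1/L\}$ has $\Omega(n)$ elements, except with probability $e^{-\Omega(n)}$. Given this set and the cheap columns, its vectors $a_j$ are independent and have bounded densities. A sum of $k$ independent vectors in $\mathbb R^m$ with uniformly bounded densities has density $O(k^{-m/2})$ [8]. Thus $u$ has conditional density $O(n^{-m/2})$.

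Let $\varepsilon_n\to0$ be the supremum of the failure probabilities in the reference model. The probability that $I$ is optimal, satisfies (5), and has a failing record is
$$O\big(n^{-m}(\varepsilon_n+1/L)\big)+e^{-\Omega(n)}.$$
Sum over the at most $n^m$ sets $I$, and let first $n$ and then $T$ tend to infinity. $\square$

Every later proof establishes a property of the record, from which the assertion follows through (3) and (4). We therefore work in the reference model from now on. Number the cheap columns $1,2,\dots$ in order of increasing $d_j$.

**Proposition 2.** *(a) Whp there are more than $n/L^2$ cheap columns, $d_1\ge1/(nL)$, and $d_j=(1+o(1))\,j/(\rho n)$ uniformly for $\sqrt L\le j\le n/L^2$.*

*(b) Given all the $d_j$, the cheap vectors $v_j\in[-1,1]^m$ are independent of each other and of $u$. Their densities are uniformly bounded. They converge in $L^1$, uniformly in $j$, to the even density $\nu(v):=(f(v,y^*v)+f(-v,-y^*v))/\rho$.*

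*Proof.* Before ordering, the pairs $(d_j,v_j)$ are independent with density $f(v,yv-d)+f(-v,-yv+d)$. By (2), the density of $d_j$ is $\rho+o(1)$ uniformly on $[0,1/L]$, and (b) follows. For (a), represent uniform order statistics as normalized partial sums of exponential variables, and apply the strong law of large numbers. $\square$

We condition on values $d_j$ satisfying (a). For a set $G$ of cheap indices, $V_G$ denotes the matrix with columns $v_j$, $j\in G$. Put $\xi_0:=1/(6m(m+3))$.

**Proposition 3.** *There is $c_0>0$, depending only on $\nu$, such that the following hold for any given set $G$ of cheap indices with $|G|\to\infty$.*

*(a) Whp every $t$ with $\|t\|\le c_0|G|$ equals $V_Gz$ for some $z\in[0,1]^G$, and is within distance $m$ of $V_Gz'$ for some $z'\in\{0,1\}^G$.*

*(b) Let $p^0\in\mathbb R^G$ be given, with bounded entries. Whp $\|V_Gp^0\|=o(|G|)$, and every $t$ with $\|t\|\le m+1$ equals $V_Gp$ for some $p$ with $\|p-p^0\|=o(1)$.*

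*(c) Fix $\theta,K>0$ and suppose $|G|\ge\theta L$. There is a constant $\gamma>0$ such that whp every $\xi$ with $\xi_0\le\|\xi\|\le n^K$ satisfies $\operatorname{dist}(\xi v_j,\mathbb Z)\ge\gamma$ for at least half of the $j\in G$.*

*Proof.* (a) Since $\nu$ is an even density, $\mathbb E_\nu(\lambda v)_+\ge2c_0\|\lambda\|_1$ for some $c_0>0$ and all $\lambda$. The support function of $V_G[0,1]^G$ is $\sum_j(\lambda v_j)_+$. The law of large numbers, applied on a finite net of directions, gives the first claim. A basic solution $z$ has at most $m$ fractional entries, and rounding them gives $z'$.

(b) The $v_j$ have means $o(1)$, so Chebyshev's inequality gives the first claim. For the second, apply (a) to a suitable multiple of $t-V_Gp^0$.

(c) For fixed $\xi$ with $\|\xi\|\ge\xi_0$, the density bound gives $\Pr(\operatorname{dist}(\xi v_j,\mathbb Z)<2\gamma)\le C\gamma$, with $C$ independent of $\xi$ and $\gamma$. The probability that this happens for at least half of the indices is at most $(4C\gamma)^{|G|/2}$. For small $\gamma$ this is at most $n^{-Km-1}$. Take a union bound over a $\gamma$-net of the region in the norm $\|\cdot\|_1$, which can be chosen with $O(n^{Km})$ points. $\square$

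## 3 What intersection cuts and L&P cuts achieve

For $\sigma\in\{\infty,1,\frac12\}$ let $\mu:=\ln(1+1/\sigma)$, so that $\mu=0,\ln2,\ln3$ respectively. For $t>0$ define
$$\varphi_\sigma(t):=-\ln\big(1-e^{-\max\{t,\mu\}}\big)+\sigma(\mu-t)_+,\qquad\varphi_*(t):=\ln(1+e^{-t}).$$
The term $\sigma(\mu-t)_+$ is read as 0 when $\sigma=\infty$. The integrals of these functions over $(0,\infty)$ are
$$\Phi_*=\frac{\pi^2}{12},\quad\Phi_\infty=\frac{\pi^2}6,\quad\Phi_1=\frac{\pi^2}{12}+\ln^22,\quad\Phi_{1/2}=\frac{\pi^2}{12\kappa}.\tag{6}$$
Indeed, for finite $\sigma$ the integral is $\operatorname{Li}_2(e^{-\mu})+\mu\ln(1+\sigma)+\sigma\mu^2/2$, and $\operatorname{Li}_2(\frac12)=\pi^2/12-\frac12\ln^22$.

We treat four cases together. In the first three, $X=X_\sigma$, $\varphi=\varphi_\sigma$ and $\alpha=1$. In the fourth, $X=P_D(Q_\alpha)$ and $\varphi=\varphi_*$, with $\alpha\in(0,1]$ fixed. Note that $P_D(Q_1)=\operatorname{conv}P_I$. In each case let $\Phi=\int\varphi$, and put
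$$\ell:=\frac{\alpha mL}{2\Phi},\qquad t_j:=\frac{\rho n}{\ell}d_j,\qquad\hat y:=\frac{\rho n}{\ell}y,\qquad\Delta_0:=\frac{\alpha^2m^2L^2}{4\Phi\rho n}.$$
By (4), the rescaled loss in the objective is
$$\Lambda(x):=\frac{\rho n}{\ell}(c\bar x-cx)=\hat ys+\sum_{j\notin I}t_jz_j.$$
A loss of $\Delta_0$ corresponds to $\Lambda=\ell\Phi$.

Let $H:=\{1,\dots,\lfloor L^3\rfloor\}$. By Proposition 2(a), $t_j=\Omega(L^2)$ for nonbasic $j\notin H$. Furthermore,
$$\sum_{j\in H}\varphi(t_j)\le(1+o(1))\,\ell\Phi.$$
To see this, note that each of the first $\sqrt L$ terms is $O(\ln L)$. The remaining terms are compared with the integral, since $\varphi$ is decreasing. Consequently, for fixed $\varepsilon\in(0,1)$ and $R:=(1-\varepsilon)\ell\Phi$,
$$\exp\Big(R+\sum_{j\in H}\varphi(t_j)\Big)\le n^{(1-\varepsilon/2)\alpha m+o(1)}.\tag{7}$$
We use (7) to count integer points by the generating function bound familiar from partitions. Counts of this kind are used in [18, 9] to bound enumeration.

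**Proposition 4.** *Let $Y\subseteq\mathbb Z^H$ be determined by the $d_j$, with $|Y|$ bounded by (7). Whp there are no $z\in Y$ and $x_I\in\mathbb Z^m$ such that $\|u-A_Ix_I-V_Hz\|\le L^3n^{-\alpha}$.*

*Proof.* The matrix $A_I$ has bounded entries and $|\det A_I|\ge1/L$. Hence, for each $z$, only $O(L)$ points of $V_Hz+A_I\mathbb Z^m$ lie within distance 1 of $[-m,m]^m$. As $u$ is uniform in this cube, the probability in question is $O(|Y|L^{3m+1}n^{-\alpha m})=o(1)$. $\square$

**Theorem 5.** *In each of the four cases, whp $\Delta(X)\ge(1-o(1))\Delta_0$. In the case $X=X_{1/2}$, for each fixed $k\ge2$, whp $k+1$ intersection cuts added to $P$ already improve the bound by $(1-O(1/k))\Delta_0$.*

*Proof.* First let $X=X_\sigma$. Let $F\subseteq H$ be determined by the $d_j$. Let $J_F$ be the cobasis obtained from $\bar J$ by replacing $z_j\ge0$ with $z_j\le1$ for $j\in F$. Put $z_j^F=1-z_j$ for $j\in F$, and $z_j^F=z_j$ otherwise. Let
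$$S:=\sum_{j\in H}\sigma(\mu-t_j)_+=O(L).$$
We claim that whp
$$\hat ys+\sum_{j\notin I}\max\{t_j,\mu\}\,z_j^F\ \ge\ R+S\tag{8}$$
is an intersection cut from $C(J_F)$.

Consider an integer point of $C(J_F)$ at which the left side is at most $R+S$. It has $\|s\|=O(L^2/n)$, and $z_j=0$ for $j\notin H$. The number of possible vectors $z_H$ is at most
$$e^{R+S}\prod_{j\in H}\big(1-e^{-\max\{t_j,\mu\}}\big)^{-1},$$
which is the left side of (7). By (3) and Proposition 4, whp no such point exists. Thus a compact simplex at the apex of $C(J_F)$ contains no integer point. Pushing its $n$ facets through the apex slightly outward gives a lattice-free simplex whose intersection cut is (8). This proves the claim.

For $\sigma=\infty$ and $F=\emptyset$, (8) reads $\Lambda\ge R$.

For $\sigma=1$ and $F=\emptyset$, the left side of (8) is $\Lambda+\sum_j(\mu-t_j)_+z_j$. On $P$ this is at most $\Lambda+S$, so again $\Lambda\ge R$.

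For $\sigma=\frac12$, take $F_i:=\{j:t_j<i\mu/k\}$ for $i=0,\dots,k$. Average the corresponding cuts, with weight $\frac12$ on $F_0=\emptyset$ and weight $\frac1{2k}$ on each of the others. If $t_j<\mu$, the sets containing $j$ have total weight $\frac12(1-t_j/\mu)+O(1/k)$. On $P$, this index therefore contributes
$$t_jz_j+\tfrac12(\mu-t_j)+O(1/k)$$
to the average. There are $O(L)$ such indices, so the $k+1$ cuts imply $\Lambda\ge R-O(L/k)$ on $P$. Take $\varepsilon=1/k$.

Finally let $X=P_D(Q_\alpha)$, and let $x\in P$ be binary on $Q_\alpha$ with $\Lambda(x)\le R$. Then $x_I$ is integral, $\|s\|=O(L^2/n)$, and $z_j=0$ for nonbasic $j\in Q_\alpha\setminus H$. Every $j\notin Q_\alpha$ has $d_j=\Omega(n^{\alpha-1})$, so $\sum_{j\notin Q_\alpha}z_j=O(L^2n^{-\alpha})$. The number of possible vectors $z_H$ is at most $e^R\prod_{j\in H}(1+e^{-t_j})$. By (3), (7) and Proposition 4, whp no such $x$ exists.

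Since $\varepsilon$ and $1/k$ can be arbitrarily small, the theorem follows. $\square$

## 4 A point common to all corner polyhedra

We now prove the reverse inequalities. Put $\delta:=n^{-\alpha}$. The first step shows that $\delta^{-m}$ candidates suffice to hit a target to within $\delta$, given a small pool of additional binary variables. What matters is that this holds for polynomially many candidate sets at once. The Fourier method in the proof is borrowed from discrepancy theory; it was applied to integrality gaps in [10].

**Proposition 6.** *Fix $\theta,K>0$ and an integer $M\ge1$. Let $E,G$ be disjoint sets of cheap indices with $|E|\le KL$ and $\theta L\le|G|\le KL$, and let $t\in\mathbb R^m$. Let $\mathcal B$ be a family of at most $n^K$ subsets of $\{-M,\dots,M\}^E$, each of size at least $\delta^{-m}$. Suppose all these are chosen independently of the $v_j$. Then whp, for every $B\in\mathcal B$ such that*
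$$\|V_Ez-t\|\le c_0|G|/4\qquad\text{for all }z\in B,\tag{9}$$
*there are $z\in B$ and $z'\in\{0,1\}^G$ with $\|V_Ez+V_Gz'-t\|\le\delta$.*

*Proof.* Divide $G$ into $G_1,G_2,G_3$, in proportions $\frac12,\frac14,\frac14$ up to rounding. Put
$$\chi(\xi):=\prod_{j\in G_2}\cos(\pi\xi v_j).$$
By Proposition 3(c), there is a constant $\zeta\in(0,\alpha)$ such that whp
$$|\chi(\xi)|\le n^{-\zeta}\qquad\text{for }\xi_0\le\|\xi\|\le n^{2m+4}.\tag{10}$$

*Step 1: the images of each $B$ are spread out.* Fix a subset $B'$ of size $\lceil\delta^{-m}n^{-\zeta}\rceil$ in each $B\in\mathcal B$. Let $z^0,\dots,z^k\in B'$ be affinely independent, where $k$ is a constant. Then
$$\Pr\big(\|V_E(z^i-z^0)\|\le2\delta\text{ for }i=1,\dots,k\big)=O(\delta^{mk}).$$
Indeed, the differences $z^i-z^0$ have a nonzero integer $k\times k$ minor. Condition on the columns outside that minor and use the density bound.

Summed over all sets and tuples, these probabilities total $O(n^{K+m-\zeta k})$, which is $o(1)$ for large $k$. So whp, for each $z\in B'$, the points of $B'$ whose images lie within $2\delta$ of $V_Ez$ span an affine space of dimension less than $k$. There are at most $(2M+1)^k$ such points.

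We can thus select $\Omega(|B'|)$ images with pairwise distances greater than $2\delta$. All of them have norm $O(L)$. Hence some unit cube contains a set $U$ of them with
$$|U|(2\delta)^m=\Omega(n^{-\zeta}L^{-m}).\tag{11}$$

*Step 2: moving $U$ next to the target.* Suppose $B$ satisfies (9). Whp $\bar v:=\frac12\sum_{j\in G_2}v_j$ has norm $o(L)$. By Proposition 3(a), there is a subset sum $v'$ of the columns in $G_1$ such that one point of $U+v'+\bar v$ is within $m$ of $t$. The set
$$W:=U+v'+\bar v-t+[-\delta,\delta]^m$$
lies in $[-m-2,m+2]^m$, and its volume is the quantity in (11).

*Step 3: $G_2$ fills almost all the holes.* Let $Z=\frac12\sum_{j\in G_2}\pm v_j$ with independent uniform signs, and define
$$\Psi(p):=\Pr\nolimits_Z(p-Z\in W).$$
The Fourier transform of $\Psi$ is $\chi\widehat{\mathbf 1_W}$. Write $\Psi=\Psi_0+\Psi_1$, where $\Psi_0$ carries the frequencies $\|\xi\|\le\xi_0$. For $\|p\|\le1$,
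$$\Psi_0(p)=\int_W\int_{\|\xi\|\le\xi_0}\chi(\xi)\cos\big(2\pi\xi(p-w)\big)\,d\xi\,dw\ \ge\ \frac{\operatorname{vol}W}{2L^m}.$$
Here the choice of $\xi_0$ makes the cosine at least $\frac12$ and $\chi$ nonnegative. We also used that $\chi\ge\frac12$ for $\|\xi\|\le1/L$.

Since $W$ is a union of $|U|\le n^m$ disjoint cubes,
$$|\widehat{\mathbf 1_W}(\xi)|\le|U|\prod_{i=1}^m\frac{|\sin2\pi\delta\xi_i|}{\pi|\xi_i|}.$$
The frequencies beyond $n^{2m+4}$ therefore contribute $O(n^{-4})$ to $\|\Psi_1\|_2^2$. By (10), (11) and Plancherel's identity, $\|\Psi_1\|_2^2\le2n^{-2\zeta}\operatorname{vol}W$. Hence the zero set of $\Psi$ in $[-1,1]^m$ has measure at most
$$8n^{-2\zeta}L^{2m}/\operatorname{vol}W=O(n^{-\zeta}L^{3m}).$$

*Step 4: $G_3$ avoids the remaining holes.* The columns in $G_3$ are independent of everything used so far. The probability that $\Psi(-v_j)=0$ for all $j\in G_3$ is therefore $n^{-\Omega(L)}$. This survives a union bound over $\mathcal B$. If $\Psi(-v_j)>0$, then $-v_j-Z\in W$ for some choice of signs. Thus
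$$\|V_Ez+v'+(\bar v+Z)+v_j-t\|\le\delta$$
for some $z\in B$. As $\bar v+Z$ is a subset sum of the columns in $G_2$, we are done. $\square$

Next we pass from single integer points to convex hulls. Let $V$ be any matrix with $m$ rows. Linear programming duality gives
$$\min_\lambda\|w^0-\lambda V\|_1=\max\{w^0\tau:V\tau=0,\ \|\tau\|\le1\}.$$
So for every linear form $w^0$ there are $w,\lambda,\tau$ with
$$w^0=w+\lambda V,\qquad V\tau=0,\qquad\|\tau\|\le1,\qquad w\tau=\|w\|_1.\tag{12}$$

Fix a nonempty family $\mathcal D$ of sets of consecutive integers in $[-M,M]$, each containing 0 and 1. For $D\in\mathcal D$, let $h_D(p)$ be the largest entropy, in natural units, of a distribution on $D$ with mean $p$. The function $h:=\min_Dh_D$ is concave on the interval $\bigcap_D\operatorname{conv}D$, hence continuous in its interior. From now on, $V$ denotes the matrix of the first $N$ cheap vectors $v_j$.

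**Theorem 7.** *Let $N=\Theta(L)$. Let $p^0\in\mathbb R^N$ be given, with entries in a fixed compact subset of the interior of $\bigcap_D\operatorname{conv}D$. Suppose that $\sum_jh(p_j^0)\ge(1+\varepsilon)\alpha mL$ for a fixed $\varepsilon>0$. Then whp there is $p$ with $\|p-p^0\|=o(1)$ and $Vp=u-2\delta\mathbf e$ such that, for all choices of $D_1,\dots,D_N\in\mathcal D$ simultaneously,*
$$p\in\operatorname{conv}\{z\in D_1\times\dots\times D_N:\ 0\le u-Vz\le4\delta\mathbf e\}.\tag{13}$$

*Proof.* Condition on $u$, and take $p$ from Proposition 3(b). Divide $\{1,\dots,N\}$ into $k$ *pools* of nearly equal size. Choose a small constant $\eta\le c_0/8$, and then a large constant $k\ge4M/\eta$, so that $h(q_j)$ is defined and
$$\sum_{j\notin G}h(q_j)\ge(1+\varepsilon/2)\alpha mL\tag{14}$$
for every pool $G$ and every $q$ with $\|q-p^0\|\le3\eta$. Finally choose a constant $\omega>0$ with
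$$(2M+2)\omega\le\min\{\eta/2,\ c_0/(16k)\}.$$

*The candidate sets.* Let $G$ be a pool and $E$ its complement in $\{1,\dots,N\}$. Consider all choices of:

- domains $D_j\in\mathcal D$, for $j\in E$;
- a vector $\hat q\in(\omega\mathbb Z)^E$ with $\|\hat q-p^0_E\|\le3\eta$;
- a vector $\hat w\in(\frac\omega N\mathbb Z)^E$ with $\|\hat w\|_1\le1$;
- an $m\times E$ matrix $\hat V$ with entries in $\omega\mathbb Z\cap[-1,1]$.

There are at most $2^N\binom{N+\lfloor N/\omega\rfloor}{N}$ vectors $\hat w$, so there are $e^{O(N)}=n^{O(1)}$ choices in all. Each choice defines a set
$$B:=\Big\{z\in\prod_{j\in E}D_j:\ \hat w(z-\hat q)\ge-\omega,\ \ \|\hat V(z-\hat q)\|\le\omega N\Big\}.$$

We claim that $|B|\ge\delta^{-m}$ for large $n$. Draw the $z_j\in D_j$ independently from the distributions of largest entropy with means $\hat q_j$. The variable $\hat w(z-\hat q)$ has mean 0 and is at most $2M$. So the first condition holds with probability at least $\omega/(2M+\omega)$. The second holds with probability $1-o(1)$, by Chebyshev's inequality.

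The negative logarithm of the probability of the drawn vector is a sum of independent variables of bounded variance, and (14) bounds its mean from below. So, with probability $1-o(1)$, the drawn vector has probability at most $n^{-(1+\varepsilon/4)\alpha m}$. Hence $|B|=\Omega(n^{(1+\varepsilon/4)\alpha m})$, uniformly over the choices, which proves the claim.

Apply Proposition 6 to this family, for each pool and each of the $2^m$ targets $t\in u-2\delta\mathbf e+\{-\delta,\delta\}^m$. Assume that all the conclusions hold. Assume also that $\|V_Gp^0_G\|=o(L)$ for each pool. The rest of the proof is deterministic.

*Separation.* Fix $D_1,\dots,D_N$ and a linear form $w^0$. It suffices to find $z$ in the finite set of (13) with $w^0z\ge w^0p$. Use (12), scaled so that $\|w\|_1\in\{0,1\}$. Put $q:=p+\eta\tau$, so that $Vq=Vp$. Choose a pool $G$ with $\|w_G\|_1\le1/k$, and the target $t:=Vp+\delta\operatorname{sgn}\lambda$, where $\operatorname{sgn}0=1$.

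Round $q_E$, $w_E$ and $V_E$ toward zero on the grids above. Let $B$ be the resulting set. For $z_E\in B$,
$$V_Ez_E-t=\hat V(z_E-\hat q)+(V_E-\hat V)(z_E-\hat q)+V_E(\hat q-q_E)-V_Gq_G+(Vp-t).$$
The norm of the right side is at most
$$(2M+2)\omega N+\eta|G|+o(L)\le c_0|G|/4.$$
So (9) holds, and we obtain $z=(z_E,z_G)\in B\times\{0,1\}^G$ with $\|Vz-t\|\le\delta$. This point belongs to the set in (13). By the choice of $t$, it satisfies $\lambda V(z-p)\ge0$.

If $w=0$, we are done. Otherwise, expanding in the same way gives $w_E(z_E-q_E)\ge-(2M+2)\omega$. Therefore
$$w(z-p)=\eta+w(z-q)\ge\eta-(2M+2)\omega-2M/k\ge0.\qquad\square$$

For $z\in\mathbb R^N$, let $x(z)$ be the point with the given values of $z_1,\dots,z_N$, with all other $z_j$ equal to 0, and with $x_I=0$. This map is affine, and the slack of $x(z)$ is $u-Vz$.

**Theorem 8.** *Under (A1)–(A3), in each of the four cases, $\Delta(X)/\Delta_0\to1$ in probability. Consequently, the shares of the gap closed by*
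$$\operatorname{corner}(\bar J),\qquad P\cap\operatorname{corner}(\bar J),\qquad\bigcap_J\operatorname{corner}(J),\qquad P_D(Q_\alpha)$$
*converge in probability to*
$$\frac12,\qquad\frac{\pi^2}{\pi^2+12\ln^22},\qquad\kappa,\qquad\alpha^2.$$

*Proof.* The second assertion follows from the first and (6), since $P_D(Q_1)=\operatorname{conv}P_I$. By Theorem 5, it remains to find points of $X$ at which $\Lambda$ exceeds $\ell\Phi$ by an arbitrarily small fraction.

For $X=X_\sigma$ let
$$\psi(t):=\min\Big\{\sigma,\frac1{e^t-1}\Big\},\qquad g(p):=(1+p)\ln(1+p)-p\ln p.$$
Here $g(p)$ is the entropy of the geometric distribution on $\mathbb Z_+$ with mean $p$. For $X=P_D(Q_\alpha)$, let $\psi(t):=1/(e^t+1)$ and let $g$ be the binary entropy function. In all cases, direct substitution gives $\psi=-\varphi'$ and $g(\psi(t))=\varphi(t)+t\psi(t)$. Integration by parts then yields
$$\int_0^\infty t\psi(t)\,dt=\Phi,\qquad\int_0^\infty g(\psi(t))\,dt=2\Phi.$$

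Choose the family of domains as follows:
$$\mathcal D=\begin{cases}\big\{\{0,\dots,M\}\big\}&\text{for }X_\infty\text{ and }X_1,\\ \big\{\{0,\dots,M\},\{1-M,\dots,1\}\big\}&\text{for }X_{1/2},\\ \big\{\{0,1\}\big\}&\text{for }P_D(Q_\alpha).\end{cases}$$
In the last case $h=g$. In the other cases, $h$ increases to $g$ on $(0,\sigma)$ as $M\to\infty$, because the geometric distribution has the largest entropy for its mean and can be approximated by truncation. For $\sigma=\frac12$ this also uses $g(p)\le g(1-p)$ for $p\le\frac12$.

Fix $\varepsilon\in(0,\frac13)$, and let $\tilde\psi(t):=(1-1/T)\,\psi(\max\{t,1/T\})$. By monotone convergence, we can choose $T$ and then $M$ so that
$$\int_0^Th(\tilde\psi(t))\,dt\ge(1-\varepsilon)\,2\Phi.$$
Put $\ell':=(1+3\varepsilon)\ell$, $N:=\lfloor T\ell'\rfloor$ and $p_j^0:=\tilde\psi(j/\ell')$. As $2\ell\Phi=\alpha mL$, a Riemann sum shows that Theorem 7 applies. By Proposition 2(a) and $\tilde\psi\le\psi$, the resulting point $p$ satisfies
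$$\sum_{j\le N}t_jp_j\le\big((1+3\varepsilon)^2+o(1)\big)\,\ell\Phi.\tag{15}$$

Let $X=X_\sigma$. The slack of $x(p)$ is $2\mathbf e/n$, which contributes $o(1)$ to $\Lambda$. So it suffices to check that $x(p)\in X_\sigma$.

For $\sigma\in\{\infty,1\}$, (13) expresses $x(p)$ as a convex combination of integer points of $C(\bar J)$. For $\sigma=1$ we also have $p\in[0,1]^N$, so $x(p)\in P$.

For $\sigma=\frac12$, let $J$ be any cobasis. By linear independence, $J$ contains at most one bound on each variable. Take $D_j=\{1-M,\dots,1\}$ if $J$ contains $z_j\le1$, and $D_j=\{0,\dots,M\}$ otherwise. For each $z$ in the set of (13), $x(z)$ is an integer point satisfying $Ax\le b$ and all bounds in $J$. Hence $x(p)\in\operatorname{corner}(J)$.

Finally let $X=P_D(Q_\alpha)$. By (13), some binary $z$ satisfies the bound (15) and has slack $s\in[0,4\delta]^m$. If $\alpha=1$, take $x(z)$. If $\alpha<1$, let $G$ consist of the first $\lceil L\rceil$ cheap indices outside $Q_\alpha$. By Proposition 3(a) and scaling, $s=V_Gz_G$ for some $z_G\ge0$ with $\|z_G\|_1=O(\delta)$. Giving these variables the values $z_G$ removes the slack. It adds only $O(\delta n^\alpha/\ell)=o(1)$ to $\sum_jt_jz_j$, and the resulting point lies in $X$.

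Letting $\varepsilon\to0$ completes the proof. $\square$

The proof for $X_{1/2}$ uses only that a cobasis has at most one bound per variable. So $\kappa$ also limits the whole class of inequalities that are valid for the integer solutions of $Ax\le b$ together with one bound on each variable. The choice of bounds may vary from one inequality to the next.

**Corollary 9.** *Whp $\operatorname{conv}P_I\ne\bigcap_J\operatorname{corner}(J)$. For fixed $\alpha\le1$ with $\alpha>\sqrt\kappa\approx0.8595$, whp a single L&P cut from the multiple split on $Q_\alpha$ gives a better bound than all corner polyhedra together.*

*Proof.* The inequality $cx\le c\bar x-\Delta(P_D(Q_\alpha))$ is such a cut. Apply Theorem 8. $\square$

## 5 Regular L&P cuts and split cuts

We now show that asymptotically all the strength of multiple splits comes from irregular cuts. Let $P_{\rm reg}$ be the set of points of $P$ that satisfy every regular L&P cut from (1), for every $Q$.

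**Theorem 10.** *Whp $\Delta(P_{\rm reg})=O(L/n)$. Thus $P_{\rm reg}$ closes a share $O(1/\ln n)$ of the gap.*

*Proof.* Let $N:=\lceil\sqrt L\rceil$. By Proposition 3(b), there is $p$ with $Vp=u$ and $\|p-\frac12\mathbf e\|=o(1)$. The point $x(p)$ lies in $P$, and its loss is at most $Nd_N=O(L/n)$. We show that $x(p)\in P_{\rm reg}$.

Put $\eta:=\min\{\frac14,\frac{c_0}2\}$, and divide $\{1,\dots,N\}$ into $k:=\lceil2/\eta\rceil$ pools of nearly equal size. Divide each pool $G$ into a set $G''$ of $\lceil\sqrt N\rceil$ indices and the rest $G'$. Whp Proposition 3(a) holds for all the sets $G'$ and $G''$, and $\|V_Gp_G\|=o(N)$ for all pools.

Fix a cobasis $J$. Let $\epsilon_j=-1$ if $J$ contains $z_j\le1$, and $\epsilon_j=1$ otherwise. Define the compact set
$$Y:=\{z:\ Vz=u,\ z_j\in\{0,1\}\cup[\epsilon_j,\epsilon_j+1]\text{ for all }j\}.$$
For $z\in Y$, the point $x(z)$ lies in $C(J)$ and satisfies (1) for every $Q$. It therefore satisfies every regular cut associated with $J$. So it suffices to prove that $p\in\operatorname{conv}Y$.

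Given a linear form $w^0$, use (12) and put $q:=p+\eta\tau\in[0,1]^N$. Choose a pool $G$ with $\|w_G\|_1\le\|w\|_1/k$, and let $E$ be its complement. Take a vertex maximizing $w_E$ over $\{z\in[0,1]^E:V_Ez=V_Eq_E\}$. Round its at most $m$ fractional entries in the direction of $w_E$. This gives a binary $z_E$ with
$$w_Ez_E\ge w_Eq_E,\qquad\|V_E(z_E-q_E)\|\le m.$$

The vector $u-V_Ez_E-\sum_{j\in G''}\epsilon_jv_j$ has norm at most $\eta|G|+o(N)\le c_0|G'|$. A binary choice on $G'$ matches it to within $m$. The remainder is a combination of the columns in $G''$ with coefficients in $[0,1]$. Adding these coefficients to the $\epsilon_j$ completes a point $z\in Y$. Since $Vz=Vp$ and $\|z-q\|\le2$,
$$w^0(z-p)=w(z-p)\ge(\eta-2/k)\|w\|_1\ge0.\qquad\square$$

The second zero entry concerns splits in arbitrary directions, with irregular cuts allowed. Consider the lattice closure (cf. [14])
$$P^{(r)}:=\bigcap_{\Pi\in\mathbb Z^{r\times n}}\operatorname{conv}\{x\in P:\Pi x\in\mathbb Z^r\}.$$
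A point with $\Pi x\in\mathbb Z^r$ satisfies every split disjunction whose normal is a row of $\Pi$. Hence $P^{(r)}$ is contained in the $r$-branch split closure, which is defined by all cuts from $r$ simultaneous splits.

**Theorem 11.** *For every fixed $r$, the share of the gap closed by $P^{(r)}$ tends to 0 in probability.*

*Proof.* Fix $\theta>0$ and let $N:=\lceil\theta L\rceil$. Take $p$ with $Vp=u-\mathbf e/n$ and $\|p-\frac12\mathbf e\|=o(1)$. The loss at $x(p)$ is $(\theta^2/4+o(1))L^2/(\rho n)$. Since $\theta$ is arbitrary, it suffices to prove that whp, for every integer $r\times N$ matrix $\Pi$,
$$p\in\operatorname{conv}\{z\in[0,1]^N:Vz\le u,\ \Pi z\in\mathbb Z^r\}.\tag{16}$$
Assume Proposition 3(a) and (c) for $\{1,\dots,N\}$, with $K=2$. We use the flatness theorem (see [20]): there is $\Gamma=\Gamma(r)$ such that a compact convex subset of $\mathbb R^{r'}$, $r'\le r$, contains an integer point whenever its width exceeds $\Gamma$ in every nonzero integer direction.

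Start with $T=\emptyset$, and always let $E$ be the complement of $T$. As long as the lattice generated by the rows of $\Pi_E$ contains a vector $\pi$ with $0<\|\pi\|_1\le8\Gamma$, add its support to $T$. Each step lowers the rank of $\Pi_E$, so in the end $|T|\le8r\Gamma$.

By Proposition 3(a), $V$ has a right inverse with entries $O(1/N)$. As $|T|$ is bounded, so does $V_E$. Round $p_T$ randomly to a binary vector with mean $p_T$, and compensate on $E$ with this right inverse. This writes $p$ as a convex combination of points $p'$ such that $p'_T$ is binary, $Vp'=Vp$, and $\|p'_E-\frac12\mathbf e\|=o(1)$. We prove (16) for each $p'$.

Let $\mathcal K:=\{q\in\mathbb R^E:\|q\|\le\frac14,\ \|V_Eq\|\le1/n\}$. Adding a vector of $\mathcal K$ to $p'_E$ preserves all the inequalities in (16). Let $\pi\ne0$ belong to the row lattice of $\Pi_E$. By duality,
$$\max_{q\in\mathcal K}\pi q=\min_\lambda\Big(\tfrac14\|\pi-\lambda V_E\|_1+\tfrac1n\|\lambda\|_1\Big).$$

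Suppose this value is at most $\Gamma$. The minimizer then has $\|\lambda\|\le\Gamma n$ and $\|\pi-\lambda V_E\|_1\le4\Gamma$. If $\|\lambda\|\ge\xi_0$, Proposition 3(c) gives $\|\pi-\lambda V_E\|_1\ge\gamma(N/2-|T|)$, which is impossible for large $n$. So $\|\lambda\|<\xi_0$, and $|\lambda v_j|\le\frac12$ for all $j$. Since $\pi$ is integral,
$$\|\pi\|_1\le2\|\pi-\lambda V_E\|_1\le8\Gamma.$$
This contradicts the construction of $T$. Hence $\max_{\mathcal K}\pi q>\Gamma$.

For any linear form $w$, the set $\{q\in\mathcal K:wq\ge0\}$ contains 0 and one of each pair $\pm q\in\mathcal K$. So its width exceeds $\Gamma$ in every direction $\pi$ as above. Apply the flatness theorem to the image of its translate by $p'_E$ under a basis of the row lattice; if that lattice is trivial, take $q=0$. We obtain $q\in\mathcal K$ with $wq\ge0$ and $\Pi_E(p'_E+q)$ integral. Thus no linear form separates $p'$ from the compact set in (16). $\square$

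## 6 Example

Consider the knapsack problem with weights and profits independent and uniform on $[0,1]$, and with capacity $n/4$. Here $m=1$, $y^*=3/4$ and $\rho=2$. Theorem 8 gives the following limits.

| $X$ | Limit of $n\,\Delta(X)/\ln^2n$, to four decimals |
|---|---|
| $\operatorname{corner}(\bar J)$ | 0.0760 |
| $P\cap\operatorname{corner}(\bar J)$ | 0.0959 |
| $\bigcap_J\operatorname{corner}(J)$ | 0.1123 |
| $\operatorname{conv}P_I$ | 0.1520 |

The point that survives all intersection cuts is easy to describe. Roughly the first $0.49\ln n$ nonbasic variables, in order of absolute reduced cost, are close to $\frac12$. After that, $z_j$ follows the profile $1/(e^{j/\ell}-1)$ with $\ell\approx0.45\ln n$. These are asymptotic statements, and we make no claim about moderate values of $n$.

The limit $\kappa$ concerns one round of cuts from the bases of the given formulation. Balas and Serra [6] observed that adding a valid inequality can make an irregular cut regular. In our model, a few redundant inequalities are enough to remove the limit.

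**Proposition 12.** *Whp one can add $\lfloor\ln^3n\rfloor$ redundant inequalities to the description of $P$ so that a single corner polyhedron of the new system closes a share $1-o(1)$ of the gap.*

*Proof.* For $j\in H$ put $j':=j+|H|$, and add the inequality $z_j-2z_{j'}\le1$. It follows from $z_j\le1$ and $z_{j'}\ge0$. Replacing the bounds $z_{j'}\ge0$ in $\bar J$ by the new inequalities gives a cobasis $J'$.

At an integer point of $C(J')$ we have $z_{j'}\ge-\frac12$, hence $z_{j'}\ge0$. Use the scaling of Section 3 with $\varphi=\varphi_*$ and $\alpha=1$. If $\Lambda\le R$ at such a point, then all $z_j$ outside $H$ vanish, and so $z_H$ is binary. By (7) and Proposition 4, whp no such point exists. Therefore
$$(1-o(1))\Delta_0\le\Delta(\operatorname{corner}(J'))\le\Delta(P_I),$$
and Theorem 8 completes the proof. $\square$
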